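# Matching the Optimal Gaussian Process Marginal Likelihood with a Product of Two Models and Few Fixed Probe Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussian processes learn hyperparameters from randomised trace estimates, and warm starting their solvers requires the probe vectors to stay fixed. We ask how many probes are needed to come within $\varepsilon$ nats of the optimal log marginal likelihood when nothing is assumed about the $n$ targets. If one hyperparameter setting must be returned, every black-box method needs $\Omega(n)$ vectors in the worst case, already for $\varepsilon=1$. We show that this barrier disappears if two settings may be returned. We maximise a fixed-probe objective, maximise it again with a term which repels from the first solution, and form the product of the two models, which amounts to averaging their posterior means and covariances.

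For Matérn, squared exponential and rational quadratic kernels with $d$ hyperparameters in polynomially bounded ranges, $O(\varepsilon^{-1}d\log(d\log(n/\varepsilon)))$ probes suffice for $\varepsilon\le1$. If both maximisations are global, then with probability 0.99 the exact log marginal likelihood of the product is at least the optimum of the kernel family minus $\varepsilon$. This holds for any inputs and simultaneously for all targets. For fixed $d$ and fixed ranges, both maximisations take $\tilde O(n^2/\varepsilon)$ time. For general Lipschitz kernel families, we show that $d/\varepsilon$ is the optimal number of probes up to a logarithm.

## 1 Introduction

Gaussian processes (GPs) are usually fitted by maximising the marginal likelihood over length scales, signal variance and noise variance [2]. This objective is non-convex and contains the log-determinant of an $n\times n$ matrix. Iterative methods [3] avoid factorising that matrix. They replace traces by averages over $s$ random probe vectors [4] and compute these averages with a linear system solver.

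Lin et al. [1] obtained large speed-ups by warm starting the solver, which requires drawing the probes once and keeping them, as in sample average approximation [5]. With 64 probes, they observed almost no loss on real datasets. Their theorem makes no assumption about the targets, but its bound carries a factor $\sqrt{n/s}$. It also assumes that the estimated gradients form a conservative field, which they note need not be true.

Other guarantees are restricted in different ways. Stein et al. [6] show that a symmetrised estimator inflates the covariance of the score by at most $1+1/s$, a local statement about data drawn from the model. The uniform bounds in [7, 8] allow arbitrary data, but their probe counts scale with the squared off-diagonal Frobenius norm of a matrix logarithm, which can be of order $n$. Preconditioning reduces this norm when the kernel matrix has a good structured approximation [9, 10].

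In this paper, we keep the targets arbitrary and compete with the global optimum. Our contributions are as follows:

- We give a **two-run procedure** which returns a product of two models from the kernel family. For standard kernels with polynomially bounded ranges and global maximisation in both runs, it matches the best single model up to $\varepsilon$ nats with a number of probes which grows like $\log\log n$. Any Lipschitz family is covered at the price of a single logarithm (Theorem 1).
- We show that the product **does not overfit**. For centred Gaussian data whose covariance is at most a constant multiple of every model covariance, its excess Kullback–Leibler risk is logarithmic in $n$, given logarithmically many probes. Exact marginal likelihood maximisation can have excess risk of order $\sqrt n$ (Theorem 2).
- For standard kernels and a fixed number of hyperparameters, we carry out both maximisations globally with $\tilde O(1/\varepsilon)$ **linear solves** in total (Theorem 3).
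- We prove **lower bounds** for methods which access the kernel through products and solves. Finding a single model within one nat can require $\Omega(n)$ right-hand sides. Products of any number of models can require $\Omega(d/\varepsilon)$ when $n$ is large (Theorem 4).

The idea of escaping a slow rate by combining two members of a non-convex class comes from statistical aggregation. Our procedure adapts Audibert's star algorithm [11] and greedy $Q$-aggregation [12], and our analysis uses the offset principle of [13]. Midpoints appear in [14], and general curved losses in [15]. Those works control sampling noise in the data. We apply the idea to the randomness of a numerical method, for a fixed dataset.

## 2 Gaussian Process Regression and Kernel Families

Let $y\in\mathbb R^n$ be the targets, and let $H_\theta$ be the kernel matrix of the inputs plus $\sigma^2I$. The hyperparameters $\theta$ lie in a compact set $\Theta\subset\mathbb R^d$. The log marginal likelihood is

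$$
\mathcal L(\theta)=-\tfrac12y^\top H_\theta^{-1}y-\tfrac12\log\det H_\theta-\tfrac n2\log2\pi. \tag{1}
$$

All errors refer to this total, without division by $n$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants.

**Lipschitz Families.** We call a family *Lipschitz* if $\Theta\subseteq[0,1]^d$ and, for some $\alpha>0$ and $\kappa,G\ge1$,

$$
\alpha I\preceq H_\theta\preceq\kappa\alpha I,\qquad \|H_\theta-H_{\theta'}\|\le\alpha G\|\theta-\theta'\|_\infty .
$$

**Standard Families.** Let each input $x$ have $p\ge0$ real coordinates $x_{[1]},\dots,x_{[p]}$. We call a family *standard with range* $R\ge2$ if $d=p+2$, the set $\Theta$ is a possibly degenerate box in $[-\log R,\log R]^d$, the noise variance is $\sigma^2=e^{\theta_{p+1}}$, and

$$
k_\theta(x,x')=e^{\theta_0}k_0(x,x')\int_{[0,\infty)}\exp\Big(-\frac t2\sum_{i=1}^pe^{\theta_i}(x_{[i]}-x'_{[i]})^2\Big)\,\pi(dt). \tag{2}
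$$

Here $\pi$ is a probability measure and $k_0$ is any fixed kernel with $k_0(x,x)\le1$. Taking $k_0=1$ gives the Matérn, squared exponential and rational quadratic kernels with one length scale per dimension. Taking $p=0$ gives an arbitrary fixed kernel with unknown signal and noise variance.

The gradient of (2) in $\theta$ has $\ell_1$-norm at most $2R$. After rescaling $\Theta$, a standard family is therefore Lipschitz with $\alpha=1/R$, $\kappa=(n+1)R^2$ and $G=6nR^2\log R$, whatever the inputs.

## 3 Conservative Estimation of Marginal Likelihood Gradients

We draw independent probes $z_1,\dots,z_s\sim\mathcal N(0,I)$ once and set

$$
\ell(A)=\frac1s\sum_{j=1}^sz_j^\top\log(A)\,z_j .
$$

This is the estimator of $\log\det A$ behind stochastic Lanczos quadrature [16, 17]. Let $\tilde{\mathcal L}$ be (1) with $\ell$ in place of $\log\det$.

**Compatibility with Warm Starting.** Differentiating the identity

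$$
\log A=\int_0^\infty\big[(1+t)^{-1}I-(A+tI)^{-1}\big]\,dt \tag{3}
$$

gives

$$
\frac{\partial\ell(H_\theta)}{\partial\theta_k}=\frac1s\sum_{j=1}^s\int_0^\infty v_{j,t}^\top\frac{\partial H_\theta}{\partial\theta_k}v_{j,t}\,dt,\qquad(H_\theta+tI)v_{j,t}=z_j .
$$

The right-hand sides never change, so these systems can be warm started. Unlike the estimators in [1], the resulting field is a gradient by construction.

**Comparison with the Pathwise Estimator.** For symmetric $X$, the derivative of the matrix logarithm satisfies

$$
\|\mathrm D\log_H[X]\|_F\le\|H^{-1/2}XH^{-1/2}\|_F \tag{4}
$$

(see [18] and Appendix A.1). For $X=\partial H_\theta/\partial\theta_k$, the squares of the two sides, multiplied by $2/s$, are the variances of our trace estimator and of the pathwise estimator of [1]. Hence our variance is never larger.

The right-hand side of (4) also measures the concavity of the log marginal likelihood as a function of the precision matrix $H^{-1}$. Probe noise and curvature are thus governed by the same norm. A kernel family is generally not convex in the precision, so optimising within it does not exploit this curvature.

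## 4 Optimising the Marginal Likelihood Twice

**Products of Two Models.** For $\theta,\theta'\in\Theta$, define

$$
H_{\theta,\theta'}=2\big(H_\theta^{-1}+H_{\theta'}^{-1}\big)^{-1},\qquad\mathcal L(\theta,\theta')=\log\mathcal N(y;0,H_{\theta,\theta'}).
$$

This is an equally weighted product of experts [19], and it is the marginal likelihood of a jointly Gaussian model for a function and its targets. To see this, take independent pairs $(f_1,y_1)$ and $(f_2,y_2)$ from the two GP models with all covariances doubled. Condition on $y_1=y_2=:y$ and set $f=(f_1+f_2)/2$. Then $y\sim\mathcal N(0,H_{\theta,\theta'})$. Given $y$, the mean and covariance of $f$ are the averages of the two ordinary posterior means and covariances. The prior of this model depends on the training inputs, and in general it lies outside the kernel family.

Since $H_{\theta,\theta'}^{-1}=H_\theta^{-1}\frac{H_\theta+H_{\theta'}}2H_{\theta'}^{-1}$, every $y$ satisfies

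$$
\mathcal L(\theta,\theta')=\tfrac12\mathcal L(\theta)+\tfrac12\mathcal L(\theta')+B(\theta,\theta'), \tag{5}
$$

where

$$
B(\theta,\theta')=\tfrac12\log\det\tfrac{H_\theta+H_{\theta'}}2-\tfrac14\log\det H_\theta-\tfrac14\log\det H_{\theta'}\ \ge\ 0
$$

is the Bhattacharyya distance. Let $\tilde B$ be the same expression with $\ell$ in place of $\log\det$.

**The Two-Run Procedure.** Given a non-empty candidate set $\Theta'\subseteq\Theta$ and an accuracy $\varepsilon_0\ge0$:

1. Find $\theta^{(1)}$ which maximises $\tilde{\mathcal L}(\theta)$ over $\Theta'$ to within $\varepsilon_0$.
2. With the same probes, find $\theta^{(2)}$ which maximises $\tilde{\mathcal L}(\theta)+\tilde B(\theta^{(1)},\theta)$ over $\Theta'$ to within $\varepsilon_0$.
3. Return the product of $\theta^{(1)}$ and $\theta^{(2)}$.

We write $\Gamma=\tilde{\mathcal L}(\theta^{(2)})+\tilde B(\theta^{(1)},\theta^{(2)})-\tilde{\mathcal L}(\theta^{(1)})$ for the observed gain of the second run.

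**How Much Do Fixed Probes Lose?** The probes can badly misrank two models only if the models are far apart. In that case, the bonus $B$ in (5) outweighs the error. To state the result, fix $\delta\in(0,1)$ and let

$$
D_{\rm std}=d\log\big(d\log(2nsR)\big)+\log\tfrac2\delta,\qquad D_{\rm Lip}=4d\log(40nsG)+\log\tfrac2\delta .
$$

**Theorem 1.** *Consider any one of the following settings:*

- *(a) a standard family, $s\ge CD_{\rm std}$ and $\eta=D_{\rm std}/s$;*
- *(b) a Lipschitz family, $s\ge CD_{\rm Lip}$ and $\eta=D_{\rm Lip}/s$;*
- *(c) a Lipschitz family, any $s\ge1$ and $\eta=(1+\log\kappa)D_{\rm Lip}/s$.*

*With probability at least $1-\delta$ over the probes, simultaneously for all $y\in\mathbb R^n$, all $\Theta'$ and all $\varepsilon_0$, every output of the procedure satisfies*

$$
\mathcal L(\theta^{(1)},\theta^{(2)})\ \ge\ \sup_{\theta\in\Theta'}\mathcal L(\theta)-C\eta-\varepsilon_0, \tag{6}
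$$

$$
\mathcal L(\theta^{(1)})\ \ge\ \sup_{\theta\in\Theta'}\mathcal L(\theta)-\Gamma-C\eta-\varepsilon_0. \tag{7}
$$

The proof is in Appendices A.1 to A.5. It assumes neither concavity in $\theta$, nor identifiability, nor a correct model. For $\varepsilon\le1$, setting (a) gives $C\eta\le\varepsilon$ with

$$
s=O\Big(\frac{d\log(d\log(2nR/\varepsilon))+\log(2/\delta)}{\varepsilon}\Big).
$$

The set $\Theta'$ may depend on the probes. For example, it can consist of all points visited by a local optimiser over several restarts. Inequality (7) is a certificate: if the second run gains little, then the first run alone was nearly optimal.

**Does the Second Model Overfit?** A larger model class can raise the likelihood without describing the data distribution any better. We therefore also measure the expected fit to an independent replicate of the targets. Write $\mathrm{KL}(\Sigma\|H)$ for the divergence between centred Gaussians with these covariances.

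**Theorem 2.** *Consider setting (b) or (c) with $\Theta'=\Theta$. Let $y\sim\mathcal N(0,\Sigma)$ be independent of the probes, where $0\prec\Sigma\preceq\rho H_\theta$ for all $\theta$ and $\rho\ge1$. With probability at least $1-2\delta$,*

$$
\mathrm{KL}(\Sigma\|H_{\theta^{(1)},\theta^{(2)}})\le\min_{\theta\in\Theta}\mathrm{KL}(\Sigma\|H_\theta)+C(\rho^2D_{\rm Lip}+\eta)+\varepsilon_0 .
$$

*In contrast, take any rule which selects one member of $\{I,2I\}$ from $y$. For some $\Sigma\preceq2I$, its divergence exceeds the minimum by at least $\sqrt n/30$ with probability at least $0.4$.*

The second statement includes exact marginal likelihood maximisation. It is the counterpart of a classical obstruction for non-convex classes [20]. For a Matérn family with fixed dimension, smoothness and range, $\rho$ is independent of $n$ whenever the true spectral density is at most a multiple of the Matérn density and the true noise is independent with bounded variances.

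## 5 Counting Linear Solves

**Global Optimisation.** For standard families, both objectives are analytic in a complex neighbourhood of $\Theta$ whose width shrinks only logarithmically with $n$. They can therefore be maximised globally by interpolation. Below, $\tilde O$ hides constants and powers of $\log(nR(1+\|y\|)/(\varepsilon\delta))$ which depend on $d$.

**Theorem 3.** *Fix $d$. For every standard family, all inputs, all targets and all $\varepsilon,\delta\in(0,1)$, an algorithm returns, with probability at least $1-\delta$, a pair with*

$$
\mathcal L(\theta^{(1)},\theta^{(2)})\ge\max_{\theta\in\Theta}\mathcal L(\theta)-\varepsilon .
$$

*It solves $\tilde O(1/\varepsilon)$ linear systems with matrices of the form $\frac12(H_\theta+H_{\theta'})+tI$, $t\ge0$. In total, it uses $\tilde O(R^2n^2/\varepsilon)$ kernel evaluations and real arithmetic operations, and $\tilde O(n/\varepsilon)$ memory.*

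**Is the Second Model Necessary?** Suppose that each $H_\theta$ is a known linear combination of $I$ and unknown matrices $K_1,\dots,K_d$. A *black-box method with $q$ right-hand sides* knows $y$ and chooses $q$ vectors, adaptively and possibly at random. For each chosen vector $v$, it may request any number of exact products $Av$ and solves $A^{-1}v$, where $A$ is a linear combination of $I,K_1,\dots,K_d$. Our procedure uses $s+1$ right-hand sides. A *weighted product* is a model whose precision is a convex combination of finitely many $H_\theta^{-1}$.

**Theorem 4.** *Consider black-box methods which reach log marginal likelihood at least $\max_\Theta\mathcal L-\varepsilon$ with probability at least $2/3$ on every instance of the stated class.*

- *(a) Let $n\ge C$ be even and $1\le\varepsilon\le\sqrt n$. Take the families $K+\sigma^2I$ with $\sigma^2\in[\frac14,\frac12]$, where $K$ is an orthogonal projection and $\|y\|^2\le4n$. A method which returns one value of $\sigma^2$ needs $q\ge cn/\varepsilon^2$.*
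- *(b) Let $0<\varepsilon\le1$ and $n=dN$, with $N\ge Cd/\varepsilon$ even. Take the families $I+\sum_i\theta_iK_i$ with $\theta\in[\frac14,4]^d$, where the $K_i$ are orthogonal projections onto mutually orthogonal subspaces and $\|y\|^2=n$. A method which returns a weighted product needs $q\ge cd/\varepsilon$.*

The families in (a) are standard with $p=0$ and $R=4$. On the same instances, one model thus needs $\Omega(n)$ solves to come within one nat, while a product of two needs polylogarithmically many. Averaging covariances would not help, because these families are closed under such averages. The families in (b) are Lipschitz with $\kappa,G\le5$ after rescaling, so Theorem 1(b) is optimal up to a logarithm.

## 6 Conclusion

Without assumptions on the targets, a small number of probes cannot always identify near-optimal hyperparameters. For standard kernels with a fixed number of hyperparameters in polynomially bounded ranges, however, order $\log\log n$ fixed probes identify two settings whose product is within any fixed number of nats of the optimum, or above it. The second run also certifies the first whenever it finds little to gain.

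Our results concern the estimator of Section 3, and do not establish the same guarantees for the non-conservative fields in [1]. The constants are not optimised, and we report no experiments. The number of probes is nearly linear in $d$, but the global search in Theorem 3 is exponential in $d$.

## A Mathematical Derivations

**Notation.** Let $Z=\frac1s\sum_jz_jz_j^\top$. For symmetric $E$, let $\mathrm{err}(E)=\mathrm{tr}((Z-I)E)$. This functional is linear, and $|\mathrm{err}(E)|\le(\mathrm{tr}Z+n)\|E\|$. The Gaussian chaos inequality [21, Example 2.12], applied to $I_s\otimes E/s$, states that for $t>0$,

$$
\mathbb P\Big[\mathrm{err}(E)>2\|E\|_F\sqrt{t/s}+2\|E\|\,t/s\Big]\le e^{-t}. \tag{8}
$$

### A.1 Matrix Logarithms and the Bhattacharyya Distance

In an eigenbasis of $H$ with eigenvalues $h_i$, the matrix $\mathrm D\log_H[X]$ has entries $X_{ij}(\log h_i-\log h_j)/(h_i-h_j)$, read as $X_{ij}/h_i$ when $h_i=h_j$. The logarithmic mean is at least the geometric mean, which proves (4).

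**Lemma 1.** *Let $H=H_\theta$ and $H'=H_{\theta'}$ belong to a Lipschitz family, and let $B=B(\theta,\theta')$. Let $e^{\lambda_1},\dots,e^{\lambda_n}$ be the eigenvalues of $H^{-1}H'$. Put $r=\|\lambda\|$ and $\mu=\min(r,\log\kappa)$. Then*

$$
B=\tfrac12\sum_i\log\cosh(\lambda_i/2),\qquad r^2\le(16+8\mu)B,\qquad r\le2+16B .
$$

*For $A\in\{H',\frac12(H+H')\}$, we also have $\|\log A-\log H\|_F\le r$ and $\|\log A-\log H\|\le\mu$.*

*Proof.* Simultaneous diagonalisation by congruence gives the formula for $B$. Integrating $\tanh v\ge v/(1+v)$ gives $\log\cosh u\ge u^2/(2+2u)$ for $u\ge0$. Since $|\lambda_i|\le\mu$, we get $B\ge r^2/(16+8\mu)$. If $r\ge2$, then $16+8\mu\le16r$, so $r\le16B$.

Let $S=\log(H^{-1/2}H'H^{-1/2})$. The path $H_t=H^{1/2}e^{tS}H^{1/2}$, $t\in[0,1]$, joins $H$ to $H'$ and has $\|H_t^{-1/2}\dot H_tH_t^{-1/2}\|_F=r$. Integrating (4) gives $\|\log H'-\log H\|_F\le r$. The same argument applies to $\frac12(H+H')$, because $|\log\frac{1+e^{\lambda_i}}2|\le|\lambda_i|$. Finally, all the logarithms have spectra in one interval of length $\log\kappa$, and $\|\cdot\|\le\|\cdot\|_F$. ∎

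### A.2 Deterministic Analysis of the Two Runs

**Lemma 2.** *Let $J:\Theta\to\mathbb R$ and $\beta\ge0$. Suppose that for all $\theta,\theta'$, both*

$$
\big|\tilde{\mathcal L}(\theta')-\tilde{\mathcal L}(\theta)-J(\theta')+J(\theta)\big|\quad\text{and}\quad\big|\tilde B(\theta,\theta')-B(\theta,\theta')\big|
$$

*are at most $\frac14B(\theta,\theta')+\beta$. Then every $\theta\in\Theta'$ satisfies*

$$
\tfrac12J(\theta^{(1)})+\tfrac12J(\theta^{(2)})+B(\theta^{(1)},\theta^{(2)})\ge J(\theta)-3\beta-\varepsilon_0
$$

*and $J(\theta^{(1)})\ge J(\theta)-\Gamma-2\beta-\varepsilon_0$.*

*Proof.* Write $\Delta(\theta)=J(\theta)-J(\theta^{(1)})$ and $B(\theta)=B(\theta^{(1)},\theta)\ge0$. Near-optimality in the first run gives

$$
\Delta(\theta)\le\tfrac14B(\theta)+\beta+\varepsilon_0. \tag{9}
$$

The definition of $\Gamma$ and near-optimality in the second run give

$$
\Delta(\theta^{(2)})+\tfrac32B(\theta^{(2)})+2\beta\ \ge\ \Gamma\ \ge\ \Delta(\theta)+\tfrac12B(\theta)-2\beta-\varepsilon_0. \tag{10}
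$$

The right inequality proves the second claim. For the first, we use (10) and then (9):

$$
\begin{aligned}
J(\theta^{(1)})+J(\theta^{(2)})+2B(\theta^{(2)})-2J(\theta)&=\Delta(\theta^{(2)})+2B(\theta^{(2)})-2\Delta(\theta)\\
&\ge\tfrac12B(\theta)-\Delta(\theta)-4\beta-\varepsilon_0\\
&\ge-5\beta-2\varepsilon_0 .
\end{aligned}
$$

Dividing by two completes the proof. ∎

### A.3 Uniform Bounds on the Probe Error

For a family of symmetric matrices $F(u)$, we seek a bound of the form

$$
|\mathrm{err}(E)|\le2\sqrt\gamma\,\|E\|_F+2\gamma\|E\|+\gamma\qquad\text{for all }E=F(u)-F(u'). \tag{11}
$$

**Lemma 3.** *Let $F$ be defined on a subset of $[0,1]^{2d}$, with $\|F(u)-F(u')\|\le G\|u-u'\|_\infty$. With probability at least $1-\delta$, (11) holds for $\gamma=D_{\rm Lip}/s$.*

*Proof.* Let $\zeta=1/(20ns)$. The domain has a $(\zeta/G)$-net with at most $(40nsG)^{2d}$ points. Apply (8) with $t=D_{\rm Lip}$ to the differences at all ordered pairs of net points, and to $E=I$. With probability at least $1-\delta$, (11) holds on the net without its last term, and $\mathrm{tr}Z\le2n+3\gamma$.

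Any other difference is within $2\zeta$ in operator norm of a difference on the net. Passing to it costs at most

$$
2\zeta(3n+3\gamma)+4\zeta\sqrt{n\gamma}+4\zeta\gamma\le\zeta(8n+12\gamma)\le\gamma,
$$

where we used $\gamma\ge1/s$. ∎

For polynomial families, the dependence on $n$ disappears.

**Lemma 4.** *Let $E(u)$, $u\in\mathbb R^m$, be a symmetric matrix whose entries are polynomials of total degree at most $k\ge1$. Let $t>0$ and $\gamma=(m\log(2k)+t)/s$. With probability at least $1-e^{-t}$,*

$$
|\mathrm{err}(E(u))|\le C(\sqrt\gamma+\gamma)\|E(u)\|_F\qquad\text{for all }u .
$$

*Proof.* Let $T=\{E(u)/\|E(u)\|_F:E(u)\ne0\}$. We bound its packing numbers by Dudley's random extraction argument [22].

Take $N$ elements of $T$ at mutual Frobenius distance at least $a\in(0,1]$. A standard Gaussian $X$ in the space of symmetric matrices has inner products of opposite signs with two given elements with probability at least $a/\pi$. Draw $q=\max(m,\lceil7a^{-1}\log N\rceil)$ independent copies. By a union bound, with positive probability the $N$ elements receive distinct sign vectors in $\{\pm1\}^q$.

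Warren's theorem [23] states that $q\ge m$ polynomials of degree at most $k$ in $m$ variables produce at most $(4ekq/m)^m$ such sign vectors. Apply it to the polynomials $\mathrm{tr}(X_lE(u))$. With $x=N^{1/m}$, we obtain

$$
x\le4ek(1+7a^{-1}\log x)\le32ek\sqrt x/a .
$$

Hence $\log N\le2m\log(32ek/a)$.

For $j\ge0$, let $T_j$ be a maximal $2^{-j}$-separated subset of $T$, and let $T_{-1}=\{0\}$. Each element of $T$ is the sum over $j\ge0$ of the differences between its nearest points in $T_j$ and $T_{j-1}$. The $j$-th difference has Frobenius norm at most $3\cdot2^{-j}$ and takes at most $(32ek2^j)^{4m}$ values. Apply (8) to each value and its negative, with

$$
t_j=4m\log(32ek2^j)+t+j+2\le C(j+1)s\gamma .
$$

The total failure probability is at most $e^{-t}$. Otherwise, $|\mathrm{err}|$ is bounded on $T$ by $\sum_j6\cdot2^{-j}(\sqrt{t_j/s}+t_j/s)\le C(\sqrt\gamma+\gamma)$. ∎

### A.4 Polynomial Approximation of Standard Families

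Define

$$
b=\frac1{8(d+\log(32nR^2))},\qquad\Omega=\{\theta\in\mathbb C^d:|\mathrm{Re}\,\theta_i|<\log(2R),\ |\mathrm{Im}\,\theta_i|<b\ \text{ for all }i\}.
$$

**Lemma 5.** *For a standard family, let $A=\frac12(H_\theta+H_{\theta'})$. Then $A^{-1}$ and $\log A$ extend holomorphically to $\Omega^2$, with $\|A^{-1}\|\le4R$ and $\|\log A\|\le20nR^2$.*

*Proof.* On $\Omega$, each $e^{\theta_i}$ has positive real part, so the integrand in (2) has modulus at most one. Hence $H_\theta$ is holomorphic and $\|H_\theta\|\le4nR$.

Write $\theta_i=u_i+\mathrm iv_i$. For real $x$, $t\ge0$ and $g_i\sim\mathcal N(0,1)$, the Fourier transform of a complex Gaussian gives

$$
e^{-te^{\theta_i}x^2/2}=(\cos v_i)^{-1/2}\,\mathbb E\exp\Big(\tfrac{\mathrm i}2(g_i^2\tan v_i-v_i)+\mathrm ig_ix\sqrt{te^{u_i}/\cos v_i}\Big).
$$

Multiply over the coordinates and average over $t\sim\pi$. The kernel matrix becomes $a\,\mathbb E[e^{\mathrm i\varphi}Q]$, where

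$$
a=e^{u_0}\prod_{i=1}^p(\cos v_i)^{-1/2}\le4R,\qquad\varphi=v_0+\tfrac12\sum_{i=1}^p(g_i^2\tan v_i-v_i).
$$

Here $Q$ is the kernel matrix of $k_0$ conjugated by a random diagonal unitary matrix, so $0\preceq Q\preceq nI$.

Since $|\varphi|\le1+b\|g\|^2$, the event $\cos\varphi<0$ requires $\|g\|^2>1/(2b)$. Using $\mathbb Ee^{\|g\|^2/4}=2^{p/2}$, its probability is at most $2^{p/2}e^{-1/(8b)}\le1/(32nR^2)$. The Hermitian part $a\,\mathbb E[\cos(\varphi)Q]$ of the kernel matrix is therefore at least $-I/(8R)$. The noise variance has real part at least $3/(8R)$.

Thus $H_\theta$, and with it $A$, has Hermitian part at least $I/(4R)$. It follows that $\|(A+tI)^{-1}\|\le(t+\frac1{4R})^{-1}$ for $t\ge0$. Writing (3) as $(A-I)\int_0^\infty(1+t)^{-1}(A+tI)^{-1}dt$ gives the claims about $\log A$. ∎

**Lemma 6.** *Let $l\in\{1,2\}$, let $F$ be holomorphic on $\Omega^l$ with $|F|\le V$, and let $0<\zeta\le V$. Cut each side of $\Theta$ into at most $\lceil b^{-1}\log R\rceil$ intervals of length at most $2b$. On each resulting box of $\Theta^l$, interpolate $F$ on the tensor Chebyshev grid of degree $k$ per variable. For some $k\le C(d\log d+\log(V/\zeta))$, the error is at most $\zeta$. Errors in the interpolated values are amplified by at most $(k+1)^{ld}$. The same holds for matrix-valued $F$ in operator norm.*

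*Proof.* The Bernstein ellipse with parameter 2 around each interval lies in the corresponding factor of $\Omega$. In one variable, the interpolation error is then at most $4V2^{-k}$, and the interpolation operator has norm at most $k+1$ [24, Theorems 8.2 and 15.2]. Interpolating one variable at a time gives total error at most $4ld(k+1)^{ld}2^{-k}V$. For matrices, apply this to $v^*Fw$ with unit vectors $v,w$. ∎

### A.5 Proofs of the Upper Bounds

*Proof of Theorem 1.* Let $F(\theta,\theta')=\log\frac12(H_\theta+H_{\theta'})$. We first establish (11) for this family.

In settings (b) and (c), identity (3) gives $\|\log A-\log A'\|\le\|A-A'\|/\alpha$ for $A,A'\succeq\alpha I$. Hence Lemma 3 applies, with $\gamma=D_{\rm Lip}/s$.

In setting (a), let $\Lambda=d\log(2nsR)\ge2$ and $\zeta=1/(ns)$. By Lemmas 5 and 6, $F$ is within $\zeta$ of a real symmetric piecewise polynomial $\hat F$, with $P\le\Lambda^{Cd}$ pieces and total degree at most $\Lambda^C$. For every ordered pair of pieces, apply Lemma 4 to $\hat E=\hat F(u)-\hat F(u')$, with $m=4d$ and $t=\log(2P^2/\delta)$. Also apply (8) to $I$ with $t=\log(2/\delta)$. Since $s\ge D_{\rm std}$, with probability at least $1-\delta$,

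$$
|\mathrm{err}(\hat E)|\le C\sqrt{D_{\rm std}/s}\,\|\hat E\|_F\ \text{ for all }u,u',\qquad\mathrm{tr}Z\le5n .
$$

Replacing $\hat F$ by $F$ costs at most $12n\zeta+C\sqrt n\,\zeta\le C/s$. Hence (11) holds with $\gamma=CD_{\rm std}/s$.

Now fix $\theta,\theta'$ and use the notation of Lemma 1. Put $E_1=\log H'-\log H$ and $E_2=\log\frac12(H+H')-\log H$. By (11) and Lemma 1, both $|\mathrm{err}(E_i)|$ are at most

$$
w=2\sqrt{\gamma(16+8\mu)B}+2\gamma\mu+\gamma\le\tfrac18B+129\gamma+66\gamma\mu .
$$

In setting (c), we use $\mu\le\log\kappa$. In settings (a) and (b), the lower bound on $s$ ensures $\gamma\le10^{-4}$. Then $\mu\le2+16B$ gives $66\gamma\mu\le132\gamma+B/8$. In every setting, $w\le B/4+C\eta$. Consequently,

$$
\big|\tilde{\mathcal L}(\theta')-\tilde{\mathcal L}(\theta)-\mathcal L(\theta')+\mathcal L(\theta)\big|=\tfrac12|\mathrm{err}(E_1)|\le\tfrac18B+C\eta, \tag{12}
$$

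$$
|\tilde B-B|=\big|\tfrac12\mathrm{err}(E_2)-\tfrac14\mathrm{err}(E_1)\big|\le\tfrac14B+C\eta. \tag{13}
$$

The event on which these hold does not involve $y$, $\Theta'$ or $\varepsilon_0$. Lemma 2 with $J=\mathcal L$, together with (5), gives (6) and (7). ∎

*Proof of Theorem 2.* Let $J(\theta)=\mathbb E_y\mathcal L(\theta)$, which equals $-\mathrm{KL}(\Sigma\|H_\theta)$ plus a constant. Taking expectations in (5) for a fixed pair shows that $\frac12J(\theta)+\frac12J(\theta')+B(\theta,\theta')$ equals $-\mathrm{KL}(\Sigma\|H_{\theta,\theta'})$ plus the same constant.

Write $y=\Sigma^{1/2}g$ and $F(\theta)=\rho^{-1}\Sigma^{1/2}H_\theta^{-1}\Sigma^{1/2}$. Then

$$
\mathcal L(\theta)-J(\theta)=-\tfrac\rho2\big(g^\top F(\theta)g-\mathrm{tr}F(\theta)\big),\qquad0\preceq F(\theta)\preceq I .
$$

For $E=F(\theta)-F(\theta')$, we have $\|E\|\le1$ and $\|E\|\le\|H^{-1/2}(H'-H)H'^{-1/2}\|\le G\|\theta-\theta'\|_\infty$.

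Let $\bar H=H_{\theta,\theta'}$. Averaging $F(\theta)\preceq I$ and $F(\theta')\preceq I$ gives $\|\bar H^{-1/2}\Sigma^{1/2}\|^2\le\rho$. Since $\tanh^2x\le2\log\cosh x$,

$$
\|E\|_F^2\le\|\bar H^{1/2}(H^{-1}-H'^{-1})\bar H^{1/2}\|_F^2=4\sum_i\tanh^2(\lambda_i/2)\le16B .
$$

Apply Lemma 3 with the single vector $g$ in place of the probes. With probability at least $1-\delta$, every increment of $\mathcal L-J$ has modulus at most

$$
\tfrac\rho2\big(8\sqrt{D_{\rm Lip}B}+3D_{\rm Lip}\big)\le\tfrac18B+34\rho^2D_{\rm Lip}.
$$

Together with (12) and (13), this verifies Lemma 2 with $\beta=C(\rho^2D_{\rm Lip}+\eta)$ and proves the first claim.

For the second claim, let $\Sigma_\pm=2\log2\,(1\pm\frac1{10\sqrt n})I$. Then

$$
\mathrm{KL}(\Sigma_\pm\|I)-\mathrm{KL}(\Sigma_\pm\|2I)=\pm\tfrac{\log2}{20}\sqrt n,\qquad\mathrm{KL}(\Sigma_+\|\Sigma_-)\le\tfrac1{81}.
$$

By Pinsker's inequality, the two laws of $y$ are within $0.1$ in total variation. Under one of them, any rule selects the worse model with probability at least $0.45$. ∎

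*Proof of Theorem 3.* Apply Theorem 1(a) with failure probability $\delta/2$, and choose $s=\tilde O(1/\varepsilon)$ such that $C\eta\le\varepsilon/2$. It remains to perform both runs over $\Theta$ with $\varepsilon_0=\varepsilon/2$. Below, "polynomial" bounds are polynomial in $nR(1+\|y\|)/(\varepsilon\delta)$.

*Maximisation.* On the event of Theorem 1(a), $\mathrm{tr}Z\le5n$. By Lemma 5, both objectives are holomorphic on $\Omega$ and bounded by $CR^2(n^2+\|y\|^2)$. By Lemma 6, $\tilde O(1)$ evaluations of inverse polynomial accuracy yield a piecewise polynomial within $\varepsilon/8$ of each objective.

Whether a polynomial of degree $k$ in $d$ variables reaches a given value on a box can be decided in $(2dk)^{O(d)}$ real operations [25]. After rescaling each box to a cube, Markov's polynomial inequality bounds the gradient of the interpolant polynomially. Bisection on the value and then on the box therefore maximises the interpolant to within $\varepsilon/4$ in $\tilde O(1)$ operations, without further solves.

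*Evaluation.* Each evaluation needs one solve with $y$ and at most $2s$ quadratic forms $z_j^\top\log(A)z_j$. Here $A=\frac12(H_\theta+H_{\theta'})$ has spectrum in $[1/R,(n+1)R]$. For $x$ in this interval,

$$
\log x=\int_{\mathbb R}\Big(\frac{e^u}{1+e^u}-\frac{e^u}{x+e^u}\Big)du .
$$

The integrand is holomorphic for $|\mathrm{Im}\,u|<\pi/2$ and bounded there by $Me^{-|\mathrm{Re}\,u|}$, with $M=2nR$. The trapezoidal rule with step $h$ thus has error at most $4M/(e^{\pi^2/h}-1)$ [26, Theorem 5.1]. After truncation, $\tilde O(1)$ nodes with polynomially bounded weights give inverse polynomial accuracy. Each node needs one solve with $A+e^uI$ per probe, so there are $\tilde O(1/\varepsilon)$ solves in total.

*Solves.* Inverse polynomial relative error in the energy norm suffices. On a positive definite system with matrix $W$, randomised coordinate descent contracts the expected squared energy error by $1-\lambda_{\min}(W)/\mathrm{tr}W$ per step [27]. Each step reads one row. For our matrices, $\mathrm{tr}W/\lambda_{\min}(W)\le2R^2n$. By Markov's inequality and a union bound, $\tilde O(R^2n^2)$ operations per system make all solves accurate with probability at least $1-\delta/2$. Only the probes, $O(1)$ further vectors and the interpolants need to be stored. ∎

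### A.6 Proofs of the Lower Bounds

The next lemma uses rotation invariance to neutralise adaptivity, as in [28, 29].

**Lemma 7.** *Let $m\ge4$, and let $g,q\le m/4$ be non-negative integers. Let $\Pi$ be a uniformly random orthogonal projection in $\mathbb R^{2m}$ of rank $m+g$ or $m-g$. For any algorithm making $q$ adaptive queries $v\mapsto\Pi v$, the two laws of its output are within $2g\sqrt{q/m}$ in total variation.*

*Proof.* Condition on the internal randomness. The span of the previous queries and answers is invariant under $\Pi$, and $\Pi$ is known on it. We may therefore assume that each query is a unit vector orthogonal to this span.

Let $\nu$ be the rank. By induction and rotation invariance, after $j$ queries the span almost surely has dimension $2j$. Conditionally on the past, the restriction of $\Pi$ to its orthogonal complement is uniform of rank $\nu-j$. The next answer is

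$$
\Pi v=\xi v+\sqrt{\xi(1-\xi)}\,w,\qquad\xi\sim\mathrm{Beta}\Big(\frac{\nu-j}2,\frac{2m-\nu-j}2\Big).
$$

Here $w$ is independent of $\xi$ and uniform among unit vectors orthogonal to $v$ and the span. Only the law of $\xi$ depends on $\nu$.

The two Beta laws have density ratio $(\xi/(1-\xi))^g$. Let $\psi$ be the digamma function, which satisfies $\psi'(x)\le2/x$ for $x\ge1$. Their divergence is

$$
g\Big[\psi\Big(\frac{m-j+g}2\Big)-\psi\Big(\frac{m-j-g}2\Big)\Big]\le\frac{8g^2}m .
$$

The chain rule and Pinsker's inequality finish the proof. ∎

*Proof of Theorem 4.* In both classes, all products and solves with a vector $v$ are determined by $v$ and the vectors $K_iv$. Each right-hand side thus amounts to at most one query to each projection.

*(a)* Write $n=2m+2$ and $g=\lceil8\varepsilon\rceil$, so that $g\le m/4$ for $n\ge C$. Take $K=\mathrm{diag}(1,0,\Pi)$, which has rank $n/2\pm g$. Take $y=\sqrt a\,e_1$ with $a=\frac{15n}4\log\frac{12}5\le4n$. With $u=1/(1+\sigma^2)\in[\frac23,\frac45]$, up to a constant,

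$$
-2\mathcal L_\pm=\Phi(u)\pm g\log\frac1{1-u},\qquad\Phi(u)=au+\frac n2\log\frac{1-u}{u^2}.
$$

The function $\Phi$ is concave on this interval. By the choice of $a$, it takes the same value $\Phi_0$ at both endpoints, so $\Phi\ge\Phi_0$.

Compare any $u$ with the endpoint $2/3$ in the plus case and with $4/5$ in the minus case. The two optimality gaps sum to at least

$$
\Phi(u)-\Phi_0+\tfrac g2\log\tfrac53>2\varepsilon .
$$

No output is therefore acceptable in both cases, and the two output laws must differ by at least $1/3$ in total variation. By Lemma 7, $q\ge m/(36g^2)\ge cn/\varepsilon^2$.

*(b)* Write $N=2m+2$ and $g=\lceil9\sqrt{N\varepsilon/d}\,\rceil$. The assumption on $N$ gives $g\le10\sqrt{N\varepsilon/d}\le m/4$. Split $\mathbb R^n$ into $d$ blocks of size $N$. Let $K_i$ equal $\mathrm{diag}(1,0,\Pi_i)$ on block $i$ and vanish elsewhere. The $\Pi_i$ are independent, and $K_i$ has rank $\nu_i=N/2\pm g$ with independent uniform signs. Let $y$ equal $\sqrt Ne_1$ on every block.

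With $u_i=1/(1+\theta_i)\in[\frac15,\frac45]$, the precision matrix is $I-\sum_i(1-u_i)K_i$. Every weighted product thus belongs to the family. Up to a constant,

$$
\mathcal L=-\tfrac12\sum_i(Nu_i-\nu_i\log u_i).
$$

The $i$-th term is maximised at $u_i=\frac12\pm g/N$ and has second derivative at most $-N/4$. Guess the $i$-th sign according to whether the output has $u_i>\frac12$. Each wrong guess costs at least $g^2/(8N)$ nats, so $d/10$ wrong guesses cost more than $\varepsilon$.

Suppose $q\le m/(400g^2)$. Apply Lemma 7 to block $i$, treating the other blocks as internal randomness. Each guess is then wrong with probability at least $0.45$. Hence at least $d/10$ guesses are wrong with probability at least $(0.45-0.1)/0.9>1/3$, which is a contradiction. Therefore $q>m/(400g^2)\ge cd/\varepsilon$. ∎
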